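\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Network utility maximization by learning the routing matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how many exchanges of prices and loads are needed to maximize the total concave utility of a network with routing matrix $C$. The smoothed dual fast gradient method needs $O(\kappa)$ of them, where $\kappa=R_pR_q\|C\|_{p,q}/\varepsilon$. For Euclidean norms and matrices of arbitrary sign this cannot be improved. We show that nonnegativity of $C$ is enough to lower the exponent of $\kappa$ for every $p,q\in[1,2]$. For $p,q\in\{1,2\}$, and in particular in the Euclidean case, a randomized method with a decision center needs $\tO(\kappa^{2/3})$ exchanges, and for strongly concave utilities the dependence on accuracy drops from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$. The main tool is a procedure that recovers any nonnegative matrix with relative spectral error $k^{-1/2}$ from $\tO(k)$ matrix-vector products. We also prove that no randomized method has an exponent below $2/3$ on nonnegative matrices.
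\end{abstract}

\section{Introduction}

The participants of a communication network compete for the throughput of shared connections, so their transmission rates have to be coordinated. The standard approach is to maximize the total utility of the rates \cite{kelly}, by algorithms in which connections announce prices and participants respond to them \cite{low,beck}. Each such exchange involves the whole network, which makes the number of exchanges a basic measure of efficiency. Mathematically, an exchange consists of a product with the routing matrix $C$, a product with $C^\top$, and a one-dimensional computation at every vertex.

Pasechnyuk \cite[Theorem 1]{pas} applied the smoothing technique of \cite{nesterov} to this problem. With rates measured in $\|\cdot\|_p$ and prices in $\|\cdot\|_q$, his method makes $O(\kappa)$ iterations for concave utilities and $O(\kappa_\mu)$ for $\mu$-strongly concave ones, where
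\begin{equation}\label{kappa}
\kappa=\frac{R_pR_q\|C\|_{p,q}}{\varepsilon},\qquad
\kappa_\mu=\frac{R_q\|C\|_{p,q}}{\sqrt{\mu\varepsilon}},
\end{equation}
and $R_p$, $R_q$ bound the primal and dual solutions. For $p=q=2$ and matrices of arbitrary sign, such rates are optimal up to logarithms, even for randomized methods \cite{ouyang,bhsw}.

Faster rates have since been found in other settings. Karmarkar, O'Carroll and Sidford solve Euclidean composite games with $O((\|C\|_{S_r}/\varepsilon)^{r/(r+1)})$ products, where $\|\cdot\|_{S_r}$ is a Schatten norm \cite{kos1}; see \cite{liu} for quadratic problems. This gives the exponent $2/3$ with the Frobenius norm in place of the spectral one. Schatten norms grow with the network, however, and for many disjoint copies of one network these bounds give nothing beyond $1/\varepsilon$. The same authors obtain $\tO(\varepsilon^{-2/3})$ for bilinear $\ell_1$--$\ell_1$ and $\ell_2$--$\ell_1$ games \cite{kos2}, matching the deterministic lower bounds of \cite{ks}. The rates of \cite{mbgm,loginov} measure the radius and the smoothness in different norms, and the width-independent methods of \cite{criado,dk} treat logarithmic or linear utilities on a different error scale. We know of no earlier bound of the form $\kappa^{1-c}$, $c>0$, for any pair $p,q>1$.

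We obtain such a bound for all $p,q\in[1,2]$, using only that a routing matrix has no negative entries. Our method makes $\tO(\kappa^{\vartheta})$ or $\tO(\kappa_\mu^{\vartheta})$ iterations, where
\begin{equation}\label{theta}
\vartheta=\max\{\vartheta(p),\vartheta(q)\}<1,\qquad
\vartheta(r)=\begin{cases}2r/(r+2),&1\le r<2,\\ 2/3,&r=2.\end{cases}
\end{equation}
For $p,q\in\{1,2\}$ the exponent is $2/3$, and we prove that it is optimal. The gain is in the number of exchanges. Unlike the fast gradient method, ours is randomized and needs a decision center that solves auxiliary convex problems.

Several ingredients come from earlier work. Keeping a model of the matrix inside mirror prox \cite{nemirovski} is the approach of \cite{kos1}, and regularizing towards several dyadically spaced past points is taken from \cite{kos2}. The step size search follows \cite{ms}. Random probes of a matrix function were used in \cite{jamb} to recover structured matrices, such as Laplacians, from products. The main new step is a recovery procedure for all nonnegative matrices whose cost is only quadratic in the inverse accuracy.

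Section \ref{s:problem} states the problem and defines an iteration. Section \ref{s:saddle} reduces it to a saddle point problem in which only the matrix is unknown. Section \ref{s:learn} presents the recovery procedure. Section \ref{s:method} presents the optimization method and the main result, Theorem \ref{t:main}. Section \ref{s:lower} proves the lower bound.

\section{Problem statement}\label{s:problem}

The network has $n$ vertices and $m$ connections with throughputs $b\in\mathbb R^m_+$. A unit rate of vertex $i$ puts the load $C_{ji}\ge0$ on connection $j$. The networks of \cite{pas} have $C_{ji}\in\{0,1\}$, and we allow any nonnegative real entries. Given concave differentiable utilities $u_i:\mathbb R_+\to\mathbb R$, the problem is
\begin{equation}\label{primal}
U_*=\max_{x\ge0,\ Cx\le b}\Big\{U(x)=\sum_{i=1}^nu_i(x_i)\Big\}.
\end{equation}
Fix $p,q\in[1,2]$, let $p^*,q^*$ be the conjugate exponents, and put
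\[
\|C\|_{p,q}=\max\{\langle\lambda,Cx\rangle:\ \|x\|_p\le1,\ \|\lambda\|_q\le1\}.
\]
As in \cite{pas}, we assume that \eqref{primal} has a solution $x_*$ and Lagrange multipliers $\lambda_*\ge0$ with $\|x_*-x_0\|_p\le R_p$ and $\|\lambda_*\|_q\le R_q$. The point $x_0\ge0$, the vector $b$, the radii and $\|C\|_{p,q}$ are known. Any upper bound may be used in place of $\|C\|_{p,q}$. We call $\hat x\ge0$ an \emph{$\varepsilon$-solution} if
\begin{equation}\label{goal}
U_*-U(\hat x)\le\varepsilon,\qquad \|(C\hat x-b)_+\|_{q^*}\le\frac{\varepsilon}{4R_q}.
\end{equation}
In the strongly concave case, $U$ is $\mu$-strongly concave with respect to $\|\cdot\|_p$, with $\mu$ known.\footnote{We quote \cite[Theorem 1]{pas} in the form given by its proof. The printed statement has $\|\cdot\|_q$ for the residual, which is the same norm when $q=2$, and has $\sqrt{R_pR_q}$ in place of $R_q$ in $\kappa_\mu$.}

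An \emph{iteration} consists of at most one product with $C$, one product with $C^\top$, and one local call at each vertex. In a local call, vertex $i$ receives a price $\pi$ and a segment of $\mathbb R_+$, possibly a single point. It returns a maximizer of $u_i(x)-\pi x$ on the segment, together with its utility. The method has no other access to $C$ or $U$. As in \cite{ouyang,kos1,kos2}, computations with data already received are not counted.

For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{S_r}$ is the $\ell_r$-norm of the singular values. The symbol $\tO$ hides powers of logarithms of $mn$ and $1/\delta$, where $\delta$ is the failure probability, and in the strongly concave case also the factor $\log(2+\mu R_p^2/\varepsilon)$.

\section{Reduction to a saddle point problem}\label{s:saddle}

Both conditions in \eqref{goal} are controlled by the penalized error
\[
P(x)=U_*-U(x)+5R_q\|(Cx-b)_+\|_{q^*}.
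\]

\begin{lemma}\label{l:pen}
If $x\ge0$ and $P(x)\le\varepsilon$, then $x$ is an $\varepsilon$-solution. In the strongly concave case also $\frac\mu2\|x-x_*\|_p^2\le\varepsilon$.
\end{lemma}
\begin{proof}
The point $x_*$ maximizes $U(x)+\langle\lambda_*,b-Cx\rangle$ over $x\ge0$, with value $U_*$. Hence, with $\mu=0$ in the concave case,
\begin{equation}\label{growth}
\tfrac\mu2\|x-x_*\|_p^2\le U_*-U(x)+R_q\|(Cx-b)_+\|_{q^*}.
\end{equation}
So $P(x)\ge\frac\mu2\|x-x_*\|_p^2+4R_q\|(Cx-b)_+\|_{q^*}$. Also $P(x)\ge U_*-U(x)$. \qed
\end{proof}

Substitute $x=x_0+R_p\xi$ and $\lambda=5R_q\zeta$, and let $W=5R_pR_q\|C\|_{p,q}$. Define
\[
A=\frac{C}{\|C\|_{p,q}},\qquad c=\frac{b-Cx_0}{R_p\|C\|_{p,q}},\qquad
f_i(\xi_i)=\frac{u_i([x_0]_i+R_p\xi_i)}{W},\qquad f=\sum_if_i .
\]
Let $(\xi_*,\zeta_*)$ correspond to $(x_*,\lambda_*)$. This pair lies in the compact convex set
\[
\mathcal Z=\{(\xi,\zeta):\ \|\xi\|_p\le1,\ x_0+R_p\xi\ge0,\ \|\zeta\|_q\le1,\ \zeta\ge0\}.
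\]
On $\mathcal Z$ the variable $\xi_i$ stays in the segment $\Delta_i=[\max\{-1,-[x_0]_i/R_p\},1]$. The utilities can be tabulated on these segments in advance.

\begin{lemma}\label{l:util}
For $h\in(0,1]$, $O(h^{-1}\log 2n)$ local calls per vertex suffice to construct concave piecewise linear functions $\tilde f_i\le f_i$ on $\Delta_i$ whose sum satisfies $\tilde f(\xi_*)\ge f(\xi_*)-16h^2$.
\end{lemma}
\begin{proof}
Let $\Gamma$ consist of the numbers $\pm((1+h)^j-1)/n$, $j=0,1,\dots$, up to the first $j$ at which their modulus exceeds $1$. For $t\in[-1,1]$, the nearest points of $\Gamma$ strictly below and strictly above $t$ differ by at most $2h(|t|+1/n)$. Let $\tilde f_i$ interpolate $f_i$ linearly between the following nodes: the ends of $\Delta_i$, the points of $\Gamma\cap\Delta_i$, and one maximizer of $f_i(t)-\pi t$ on $\Delta_i$ for each $\pi\in\Gamma$. Then $\tilde f_i$ is concave and $\tilde f_i\le f_i$.

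Put $\pi_*=A^\top\zeta_*$, so that $\pi_*\ge0$ and $\|\pi_*\|_{p^*}\le1$. If $t=[\xi_*]_i$ is a node, there is no error at $t$. Otherwise $[x_*]_i>0$, and therefore $f_i'(t)=[\pi_*]_i$. Let $\pi_-<[\pi_*]_i<\pi_+$ be the neighbouring points of $\Gamma$. The maximizer for $\pi_+$ lies to the left of $t$, and the one for $\pi_-$ lies to the right. So on the interpolation cell containing $t$, the slopes of $f_i$ and $\tilde f_i$ lie in $[\pi_-,\pi_+]$. This cell has length at most $2h(|t|+1/n)$. By H\"older's inequality,
\[
f(\xi_*)-\tilde f(\xi_*)\le4h^2\sum_i\big(|[\xi_*]_i|+\tfrac1n\big)\big([\pi_*]_i+\tfrac1n\big)\le16h^2 .\tag*{\qed}
\]
\end{proof}

Consider the function $L(\xi,\zeta)=\tilde f(\xi)+\langle\zeta,c-A\xi\rangle$ on $\mathcal Z$. For $z=(\xi,\zeta)$ put $g(z)=\langle\zeta,c\rangle-\tilde f(\xi)$ and $Kz=(A^\top\zeta,-A\xi)$. For $v=(\xi',\zeta')$ define
\[
\operatorname{gap}(z,v)=L(\xi',\zeta)-L(\xi,\zeta')=g(z)-g(v)+\langle Kz,z-v\rangle .
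\]
This function is convex in $z$, since $\langle Kz,z\rangle=0$. We have $L(\xi_*,\zeta)\ge f(\xi_*)-16h^2$ and $\min_{\zeta'}L(\xi,\zeta')\le f(\xi)-\|(A\xi-c)_+\|_{q^*}$. Therefore
\begin{equation}\label{gaptoP}
P(x_0+R_p\xi)\le W\Big(16h^2+\max_{v\in\mathcal Z}\operatorname{gap}(z,v)\Big).
\end{equation}
Taking $h^{-1}=O(1+\sqrt\kappa)$ makes $g$ known after $\tO(1+\sqrt\kappa)$ iterations. It remains to make the gap small with few products.

\section{Learning a nonnegative matrix}\label{s:learn}
\subsection{Theoretical guarantees}

Let $d=m+n$, and let $\mathcal N$ be the convex compact set of symmetric $d\times d$ matrices with nonnegative entries and spectral norm at most $1$.

\begin{algorithm}[H]
\caption{$\mathrm{Learn}(B,\sigma,k,\delta)$}\label{a:learn}
\begin{algorithmic}[1]
\Require products with $B\in\mathbb R_+^{m\times n}$ and $B^\top$, a bound $\sigma\ge\|B\|$, $k\ge1$, $\delta\in(0,1)$.
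\State Write $S=\sigma^{-1}\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$
\State $r=2\lceil\frac12\log_2d\rceil$, $J=\lceil2r\ln4k\rceil$, $s=\lceil2^{14}k\ln(4d^2J/\delta)\rceil$, $X=0$, $\eta=2$
\While{$\eta>k^{-1/2}$}
\State Draw independent uniform $\omega_1,\dots,\omega_s\in\{-1,1\}^d$
\State $\hat Y=\frac1s\sum_{l=1}^s(E^{r/2}\omega_l)(E^{r/2-1}\omega_l)^\top$, where $E=S-X$
\State $Z\in\argmax\{\langle\hat Y,Z\rangle:\ Z\in\mathcal N,\ \|Z-X\|_{S_r}\le\eta\}$
\State $X\gets X+(Z-X)/r$, \quad $\eta\gets\eta\sqrt{1-1/(2r)}$
\EndWhile
\State\Return $\hat B$, the upper right $m\times n$ block of $\sigma X$
\end{algorithmic}
\end{algorithm}

We use two known facts. The first is the inequality of Ball, Carlen and Lieb \cite[Theorem 1]{bcl}, which for $r\ge2$ gives
$\|E+D\|_{S_r}^2+\|E-D\|_{S_r}^2\le2\|E\|_{S_r}^2+2(r-1)\|D\|_{S_r}^2$.
It shows that $t\mapsto\|E-tD\|_{S_r}^2-(r-1)t^2\|D\|_{S_r}^2$ is concave. For even $r$ and symmetric $E\ne0$, the tangent at $t=0$ yields
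\begin{equation}\label{bcl}
\|E-D\|_{S_r}^2\le\|E\|_{S_r}^2-2\|E\|_{S_r}^{2-r}\langle E^{r-1},D\rangle+(r-1)\|D\|_{S_r}^2 .
\end{equation}
The second is due to Achlioptas \cite{ach}: for a fixed vector $a$ and $\alpha\in(0,1)$, the mean $\frac1s\sum_l\langle a,\omega_l\rangle^2$ differs from $\|a\|_2^2$ by more than $\alpha\|a\|_2^2$ with probability at most $2\exp(-s\alpha^2/12)$. By polarization, for fixed $a,a'$,
\begin{equation}\label{jl}
\Big|\frac1s\sum_l\langle a,\omega_l\rangle\langle a',\omega_l\rangle-\langle a,a'\rangle\Big|\le\alpha\|a\|_2\|a'\|_2
\end{equation}
with probability at least $1-4\exp(-s\alpha^2/12)$.

\begin{theorem}\label{t:learn}
Let $B$ have nonnegative entries and $\|B\|\le\sigma$. Algorithm \ref{a:learn} makes at most $Jsr=O(k\log^2d\,\log(2k)\log(dJ/\delta))$ products with $B$ and $B^\top$. With probability at least $1-\delta$ it returns $\hat B$ with $\|B-\hat B\|\le\sigma/\sqrt k$.
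\end{theorem}
\begin{proof}
The loop runs at most $J$ times, and each pass multiplies $S$ by $sr/2$ vectors. This gives the count. By convexity, $X\in\mathcal N$ throughout. We show that $e:=\|E\|_{S_r}\le\eta$ is preserved, which proves the theorem because $\|E\|\le e$. Initially $e\le d^{1/r}\le2$.

Fix a pass. If $e\le\eta/4$, the new error is at most $\eta/4+\eta/r\le3\eta/4$, which suffices. Assume $e>\eta/4$ and put $Y=E^{r-1}$. Let $a_i$ and $a_j'$ be the rows of $E^{r/2}$ and $E^{r/2-1}$, so that $Y_{ij}=\langle a_i,a_j'\rangle$. Apply \eqref{jl} with $\alpha=1/(32\sqrt k)\le\eta/32$. Given the past, with probability at least $1-\delta/J$,
\[
|\hat Y_{ij}-Y_{ij}|\le\alpha\|a_i\|_2\|a_j'\|_2\quad\text{for all }i,j.
\]
Since $Z$ and $S$ are nonnegative, $|Z_{ij}-S_{ij}|\le(Z+S)_{ij}$. Also $\|Z+S\|\le2$. Hence
\begin{align}
|\langle\hat Y-Y,Z-S\rangle|&\le\alpha\sum_{i,j}(Z+S)_{ij}\|a_i\|_2\|a_j'\|_2\notag\\
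&\le2\alpha\,(\operatorname{tr}E^r\cdot\operatorname{tr}E^{r-2})^{1/2}\le2\alpha d^{1/r}e^{r-1}\le\tfrac18\eta e^{r-1},\label{key}
\end{align}
where we used $\operatorname{tr}E^{r-2}\le d^{2/r}e^{r-2}$. The matrix $S$ is feasible in line 6, so $\langle\hat Y,Z-S\rangle\ge0$. It follows that
\[
\langle Y,Z-X\rangle=\langle Y,E\rangle+\langle Y,Z-S\rangle\ge e^r-\tfrac18\eta e^{r-1}.
\]
Now \eqref{bcl} with $D=(Z-X)/r$ gives
\begin{equation}\label{contract}
\|E-D\|_{S_r}^2\le\Big(1-\frac2r\Big)e^2+\frac{\eta e}{4r}+\frac{\eta^2}r\le\Big(1-\frac3{4r}\Big)\eta^2 .
\end{equation}
This is below the new value of $\eta^2$. A union bound over the passes finishes the proof. \qed
\end{proof}

\subsection{Interpretation}

A product with $S$ is an ordinary exchange. Vertices send test rates and connections report their loads, while connections post test prices and vertices report the prices of their routes. A signed test vector is sent as the difference of two nonnegative ones. The center subtracts the prediction of its model $X$ and uses the discrepancy as the next test vector, which amplifies the directions in which the model is worst.

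The estimate $\hat Y$ has rank at most $s$ and may be far from $Y$ as an operator. It is accurate only entry by entry. By \eqref{key}, this is enough to compare all nonnegative candidates at once. No sparsity or decay of singular values is needed.

\section{Extragradient method with a learned matrix}\label{s:method}
\subsection{Theoretical guarantees}

For $p=q=2$ the plan is simple. We learn $A$ once with error $T^{-1/2}$ and then make $T$ extragradient steps of size about $T^{1/2}$, which gives a gap of about $T^{-3/2}$. For other norms the relevant scaling of the rows and columns depends on the trajectory, so parts of the matrix are learned again as it changes.

Let $\ell=\lceil\log_2(4mn)\rceil$. Until the proof of Theorem \ref{t:main}, assume that $p,q\ge1+1/\ell$ and that the number of steps satisfies $T<\min\{m,n\}$, so $T<2^{\ell-2}$. Put
\[
\gamma=1/\vartheta-1\in(0,\tfrac12],\qquad M=400\ell^3,\qquad \tau=\frac{T^\gamma}{100\ell^2M}.
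\]
Let $p_i=p$ for the coordinates of $\xi$ and $p_i=q$ for those of $\zeta$. By \eqref{theta}, $1/p_i-1/2\ge\gamma$ whenever $p_i<2$. The prox function and its divergence are
\[
\psi(z)=\sum_i|z_i|^{p_i},\qquad V(z,v)=\psi(v)-\psi(z)-\langle\nabla\psi(z),v-z\rangle .
\]

\emph{Weights.} Step $t$ produces three points $w_t,z_t,y_t\in\mathcal Z$. Let $\rho_{t,i}$ be the largest value of $|v_i|^{p_i}$ over the points $v$ produced in steps $1,\dots,t$, rounded up to an integer power of two. Zero is not rounded, and $\rho_0=0$. For an $m\times n$ matrix $X$, let $X^{(t)}$ be obtained by multiplying each row and column by the weight $\rho_{t,i}^{1/p_i-1/2}$ of its coordinate $i$, with $0^0=1$. Thus $A^{(0)}=A$ if $p=q=2$, and $A^{(0)}=0$ otherwise.

A \emph{dyadic interval} is a set of integers $I=(s',s]$, $s'\ge0$, whose length $|I|=s-s'$ is a power of two dividing $s$. For such an interval put
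\[
J_I=\{i:p_i<2,\ \rho_{s,i}>\rho_{s',i}\},\quad m_I=\sum_{i\in J_I}\rho_{s,i},\quad
\sigma_I=2M\Big(\frac{m_I}M+\frac1T\Big)^\gamma .
\]
Let $X^I$ agree with $X^{(s)}$ on the entries whose row or column lies in $J_I$, and vanish elsewhere. The matrix $A^I$ is nonnegative, and a product with it costs two products with $A$.

\emph{Models.} The method computes estimates $B_0$ of $A^{(0)}$ and $B_I$ of $A^I$. A matrix $\hat A$ is \emph{admissible} at step $t$ if $\|\hat A\|_{p,q}\le1$, $\|\hat A^{(0)}-B_0\|\le T^{-1/2}$, and $\|\hat A^I-B_I\|\le\sigma_I|I|^{-1/2}$ for all dyadic $I\subset(0,t-1]$.

\begin{algorithm}[H]
\caption{Extragradient method with a learned matrix}\label{a:main}
\begin{algorithmic}[1]
\Require $T$, $\delta$.
\State $y_t=0$ for $t\le0$, \quad $B_0=\mathrm{Learn}(A^{(0)},1,T,\delta/(2T))$
\For{$t=1,\dots,T$}
\State Choose an admissible $\hat A_t$ (halt if there is none), and put $\hat K_t(\xi,\zeta)=(\hat A_t^\top\zeta,-\hat A_t\xi)$
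\State $H_t(v)=\sum_{l=0}^{\ell-1}2^{-l}V(y_{t-2^l},v)$, \quad $w_t=\argmin_{v\in\mathcal Z}H_t(v)$
\State Find $\tau_t\in(0,\tau]$ and $z_t$ with $V(w_t,z_t)\le12\ell/T$, with equality if $\tau_t<\tau$, and
\Statex \qquad\quad $z_t=\argmin_{v\in\mathcal Z}\{\tau_tg(v)+\tau_t\langle Kw_t+\hat K_t(z_t-w_t),v\rangle+H_t(v)\}$
\State $y_t=\argmin_{v\in\mathcal Z}\{\tau_tg(v)+\tau_t\langle Kz_t,v\rangle+H_t(v)\}$
\State $B_I=\mathrm{Learn}(A^I,\sigma_I,|I|,\delta/(2T))$ for each dyadic $I$ ending at $t$
\EndFor
\State\Return $\hat z=(\hat\xi,\hat\zeta)=\sum_t\tau_tz_t/\sum_t\tau_t$
\end{algorithmic}
\end{algorithm}

Line 5 needs no products beyond $Kw_t$, and it always has a solution. Indeed, for fixed $\tau_t$ the equation for $z_t$ describes the saddle point of a continuous, strictly convex-concave function on $\mathcal Z$. This point is unique, hence continuous in $\tau_t$ by compactness, and it equals $w_t$ at $\tau_t=0$. So either $\tau_t=\tau$ works or the intermediate value theorem applies.

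The analysis tracks the model error and the total movement,
\[
e_t=\|(A-\hat A_t)^{(t)}\|,\qquad D_t=\sum_{s=1}^t\big[H_s(z_s)+V(z_s,y_s)\big].
\]
It uses the following inequalities, in which $\phi(z)_i=|z_i|^{p_i/2}$ and terms with $z_i=v_i$ are zero:
\begin{equation}\label{local}
\|\phi(z)-\phi(v)\|_2^2\le\sum_i\frac{(z_i-v_i)^2}{\max\{|z_i|,|v_i|\}^{2-p_i}}\le2\ell\,V(z,v).
\end{equation}
The first follows from $1-u^{p_i/2}\le1-u$ on $[0,1]$. The second holds because, between $z_i$ and $v_i$, the second derivative of $|\cdot|^{p_i}$ is at least $\ell^{-1}\max\{|z_i|,|v_i|\}^{p_i-2}$.

\begin{lemma}\label{l:energy}
For all $t$ and $v\in\mathcal Z$ we have $V(w_t,z_t)\le H_t(z_t)$ and
\[
\sum_{s=1}^t\tau_s\operatorname{gap}(z_s,v)+\frac{D_t}2\le2\ell+\frac{24\ell^3\tau^2}{T}\sum_{s=1}^te_s^2 .
\]
\end{lemma}
\begin{proof}
The function $H_s\ge0$ equals $a\psi$ plus an affine function, where $a=\sum_l2^{-l}\in[1,2]$. So if $y$ minimizes $F+H_s$ on $\mathcal Z$ for a convex $F$, then
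\[
F(v)+H_s(v)\ge F(y)+H_s(y)+aV(y,v)\quad\text{for all }v\in\mathcal Z.
\]
With $F=0$ this gives the first claim. Apply it to line 6 at the point $v$ and to line 5 at the point $y_s$, and add:
\begin{align*}
\tau_s\operatorname{gap}(z_s,v)\le{}&H_s(v)-aV(y_s,v)-H_s(z_s)-aV(z_s,y_s)\\
&+\tau_s\langle(K-\hat K_s)(z_s-w_s),z_s-y_s\rangle .
\end{align*}
Divide the coordinates of $z_s-w_s$ and $z_s-y_s$ by the weights $\rho_{s,i}^{1/p_i-1/2}$; both vectors vanish where the weight is zero. By \eqref{local}, the resulting vectors have squared Euclidean norms at most $2\ell V(w_s,z_s)$ and $2\ell V(z_s,y_s)$. So the last term is at most
\[
2\ell\tau e_s\sqrt{(12\ell/T)\,V(z_s,y_s)}\le\tfrac12V(z_s,y_s)+24\ell^3\tau^2e_s^2/T .
\]
It remains to sum over $s$ and telescope separately for each $l$:
\[
\sum_{s=1}^t[H_s(v)-aV(y_s,v)]=\sum_l2^{-l}\sum_{s=1}^t[V(y_{s-2^l},v)-V(y_s,v)]\le\ell V(0,v)\le2\ell .\tag*{\qed}
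\]
\end{proof}

The next lemma is a maximal inequality of Rademacher--Menshov type.

\begin{lemma}\label{l:mass}
$\|\rho_t\|_1\le54\ell^2D_t$.
\end{lemma}
\begin{proof}
Let $(\theta_s)_{s\le t}$ be real numbers with $\theta_s=0$ for $s\le0$, and put $Q_l=2^{-l}\sum_{s=1}^t(\theta_s-\theta_{s-2^l})^2$. Fix $s_0\le t$ and let $\bar\theta_l$ be the mean of $\theta_s$ over $(s_0-2^l,s_0]$. Then
\[
\bar\theta_l-\bar\theta_{l+1}=2^{-l-1}\sum_{s_0-2^l<s\le s_0}(\theta_s-\theta_{s-2^l}),
\]
so $|\bar\theta_l-\bar\theta_{l+1}|\le\sqrt{Q_l}$ by the Cauchy--Schwarz inequality. Likewise $|\bar\theta_{\ell-1}|\le\sqrt{Q_{\ell-1}}$, because $t\le2^{\ell-1}$. Since $\bar\theta_0=\theta_{s_0}$, we get $\max_s\theta_s^2\le\ell\sum_{l<\ell}Q_l$.

Apply this to each coordinate of $\phi(y_s)$. By \eqref{local},
\[
\|\phi(y_s)-\phi(y_{s-2^l})\|_2^2\le4\ell\,[V(y_{s-2^l},z_s)+V(z_s,y_s)],
\]
and therefore $\sum_i\max_s\phi(y_s)_i^2\le8\ell^2D_t$. By \eqref{local} and Lemma \ref{l:energy},
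\[
\sum_{s\le t}\big(\|\phi(z_s)-\phi(y_s)\|_2^2+\|\phi(w_s)-\phi(z_s)\|_2^2\big)\le2\ell D_t .
\]
So before rounding, the coordinates of $\rho_t$ sum to at most $3(8\ell^2+2\ell)D_t\le27\ell^2D_t$. Rounding at most doubles them. \qed
\end{proof}

\begin{lemma}\label{l:error}
Suppose that $\|\rho_t\|_1\le M$. Then $\|X^I\|\le\sigma_I$ for all dyadic $I\subset(0,t]$ and all $X$ with $\|X\|_{p,q}\le1$. Moreover,
\[
\sum_{s=1}^te_s^2\le384\,\ell^2M^2T^{1-2\gamma}.
\]
\end{lemma}
\begin{proof}
Take a submatrix of $X^{(s)}$, and let $M_1$ and $M_2$ be the sums of $\rho_{s,i}$ over its rows and its columns. By H\"older's inequality its norm is at most $M_1^{1/q-1/2}M_2^{1/p-1/2}$. The matrix $X^I$ consists of two such submatrices, one with all rows in $J_I$ and one with all columns in $J_I$. Coordinates in $J_I$ have $1/p_i-1/2\ge\gamma$, and $1/p+1/q-1\le1$. So each submatrix has norm at most $M(m_I/M)^\gamma$, which proves the first claim.

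Fix $s\le t$ and put $E=A-\hat A_s$. Split $(0,s-1]$ into at most $\ell-2$ dyadic intervals according to the binary expansion of $s-1$, and add the interval $\{s\}$. Each interval $I$ of this partition of $(0,s]$ satisfies
\[
\|E^I\|\le2\sigma_I|I|^{-1/2}.
\]
For $I=\{s\}$ this follows from the first claim. For the others it holds provided that $A$, like $\hat A_s$, is admissible at step $s$. We make this a standing assumption of the present lemma for all $s\le t$, and verify it in Lemma \ref{l:gap}. It also gives $\|E^{(0)}\|\le2T^{-1/2}$.

Label each coordinate with the last step up to $s$ at which its weight changed, or with $0$ if it never did. Label each entry with the larger of the labels of its row and column. The entries of $E^{(s)}$ with label $0$ form a submatrix of $E^{(0)}$. Those with label in $I$ form two submatrices of $E^I$: rows labelled in $I$ against columns labelled in $I$ or earlier, and rows labelled earlier against columns labelled in $I$. Therefore
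\[
e_s\le2T^{-1/2}+\sum_I4\sigma_I|I|^{-1/2},\qquad
e_s^2\le\ell\Big(\frac4T+\sum_I\frac{16\sigma_I^2}{|I|}\Big).
\]
A given $I$ occurs for at most $|I|+1\le2|I|$ values of $s$. Hence $\sum_se_s^2\le\ell(4+32\sum_I\sigma_I^2)$, where the sum is now over all dyadic $I\subset(0,t]$.

When $\rho_{s,i}$ changes, it at least doubles. So $m_I$ is at most twice the growth of $\|\rho_s\|_1$ over $I$. There are at most $T$ intervals of a given length, and their numbers $m_I/M+1/T$ sum to at most $3$. Since $2\gamma\le1$, concavity bounds the sum of their $\sigma_I^2$ by $12M^2T^{1-2\gamma}$. There are at most $\ell-2$ lengths, and the second claim follows. \qed
\end{proof}

\begin{lemma}\label{l:gap}
Algorithm \ref{a:main} makes $\tO(T)$ products with $C$ and $C^\top$. With probability at least $1-\delta$ the matrix $A$ is admissible at every step, and
\[
\max_{v\in\mathcal Z}\operatorname{gap}(\hat z,v)\le\frac{600\,\ell^3M}{T^{1+\gamma}} .
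\]
\end{lemma}
\begin{proof}
A step applies $K$ twice, and $\sum_I|I|\le\ell T$. So Theorem \ref{t:learn} gives the count. There are at most $2T$ calls of Algorithm \ref{a:learn}. With probability at least $1-\delta$, every call whose norm bound is valid succeeds. On this event we prove by induction that $A$ is admissible at steps $1,\dots,t$ and $D_t\le6\ell$.

Suppose this holds for $t-1$. By Lemma \ref{l:mass}, $\|\rho_{t-1}\|_1\le324\ell^3$. By the first claim of Lemma \ref{l:error}, which does not use admissibility, all calls so far had valid bounds. So $A$ is admissible at step $t$, and the step is carried out. Its three points have $\psi\le2$, whence $\|\rho_t\|_1\le324\ell^3+12\le M$. Lemmas \ref{l:energy} and \ref{l:error} and the choice of $\tau$ now give
\begin{equation}\label{final}
\sum_{s=1}^t\tau_s\operatorname{gap}(z_s,v)+\frac{D_t}2\le2\ell+\frac{24\cdot384}{10^4}\,\ell\le2.93\,\ell .
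\end{equation}
If $v$ is a saddle point of $L$ on $\mathcal Z$, all the gaps are nonnegative. Hence $D_t\le6\ell$.

A step with $\tau_t<\tau$ contributes at least $V(w_t,z_t)=12\ell/T$ to $D_T$. So there are at most $T/2$ such steps, and $\sum_t\tau_t\ge\tau T/2$. By \eqref{final} and convexity, $\operatorname{gap}(\hat z,v)\le6\ell/(\tau T)$ for every $v\in\mathcal Z$. \qed
\end{proof}

\begin{theorem}\label{t:main}
Let $C$ have nonnegative entries, let $p,q\in[1,2]$, and let $\vartheta<1$ be given by \eqref{theta}. There is a randomized method that, with probability at least $1-\delta$, returns an $\varepsilon$-solution of \eqref{primal} after
\[
N=\tO\bigg(1+\Big(\frac{R_pR_q\|C\|_{p,q}}{\varepsilon}\Big)^{\vartheta}\bigg)
\quad\text{or}\quad
N_\mu=\tO\bigg(1+\Big(\frac{R_q\|C\|_{p,q}}{\sqrt{\mu\varepsilon}}\Big)^{\vartheta}\bigg)
\]
iterations, for concave and for $\mu$-strongly concave $U$ respectively.
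\end{theorem}
\begin{proof}
First let $p,q\ge1+1/\ell$. Note that $\varepsilon/W=1/(5\kappa)$. Apply Lemma \ref{l:util} with $h=\min\{1,(160\kappa)^{-1/2}\}$, and let $T=\lceil(6000\,\ell^3M\kappa)^{\vartheta}\rceil$. If $T<\min\{m,n\}$, run Algorithm \ref{a:main}. Otherwise read $A$ with $\min\{m,n\}$ products and take an exact saddle point $\hat z$ of $L$. In both cases the gap is at most $1/(10\kappa)$. By \eqref{gaptoP}, the point $\hat x=x_0+R_p\hat\xi$ has $P(\hat x)\le\varepsilon$, and Lemma \ref{l:pen} applies. The number of iterations is $\tO(1+\sqrt\kappa+\min\{T,m,n\})$, which is as claimed since $\vartheta>1/2$.

For general $p,q$, replace them by $\max\{p,1+1/\ell\}$ and $\max\{q,1+1/\ell\}$. The radii remain valid and $P$ does not decrease. The norm of $C$ grows by a factor of at most $(mn)^{1/\ell}\le2$. The number $1/\vartheta$ decreases by at most $1/\ell$, which changes $t^{1/\vartheta}$ by a factor of at most $2$ for $1\le t\le\min\{m,n\}$. So the bound on $\min\{T,m,n\}$ changes by a constant factor only.

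In the strongly concave case we restart. Run $j=0,1,\dots$ starts at the previous output, with radius $R^{(j)}=2^{-j}R_p$ and accuracy $\varepsilon_j=\max\{\varepsilon,\mu(R^{(j)})^2/8\}$. We stop after the first run with $\varepsilon_j=\varepsilon$. By Lemma \ref{l:pen}, each earlier run ends within $R^{(j)}/2$ of $x_*$, so all the radii are valid. Since $\varepsilon_j\ge R^{(j)}\sqrt{\mu\varepsilon/8}$, every run has $\kappa\le\sqrt8\,\kappa_\mu$. There are $O(\log(2+\mu R_p^2/\varepsilon))$ runs, and we divide $\delta$ equally among them. \qed
\end{proof}

\begin{corollary}
For $p=q=2$,
\begin{align*}
N&=\tO\Big(1+\lambda_{\max}^{1/3}(C^\top C)\,(R_pR_q/\varepsilon)^{2/3}\Big),\\
N_\mu&=\tO\Big(1+\lambda_{\max}^{1/3}(C^\top C)\,\big(R_q^2/(\mu\varepsilon)\big)^{1/3}\Big).
\end{align*}
For $p=q=1$ and $C\in\{0,1\}^{m\times n}$, the same bounds hold with $1$ in place of $\lambda_{\max}(C^\top C)$.
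\end{corollary}

For comparison, the Euclidean bound of \cite{kos1} with the exponent $2/3$ has $\operatorname{tr}(C^\top C)$ in place of $\lambda_{\max}(C^\top C)$, and the trace can be $\min\{m,n\}$ times larger. At the other three corners of $[1,2]^2$, our exponent is the one obtained in \cite{kos2} for bilinear games.

\subsection{Interpretation}

Vertices and connections act as in the fast gradient method: they solve one-dimensional problems and add up the numbers received from their neighbours. All remaining work is done by a decision center, such as the one used for mirror descent in \cite{pas}. The center exchanges $O(m+n)$ numbers with the network per iteration and is never sent the routing table.

We make no claim about the arithmetic cost at the center, and we have not optimized the constants or the powers of $\ell$. For $p,q\in\{1,2\}$ the auxiliary problems involve only explicit norms. For other $p,q$ the constraint $\|\hat A\|_{p,q}\le1$ is convex but may be hard to check.

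For a $0/1$ matrix and exact arithmetic, one product with a vector of $n$-bit numbers would reveal all the entries. The method does not rely on such encodings. The products inside Algorithms \ref{a:learn} and \ref{a:main} may be computed with error $2^{-c_0\ell^2}\|A\|_{p,q}\|v\|_2$ on input $v$, for a large absolute constant $c_0$. To see this, note that $r=O(\ell)$ and that $\sigma_I,\eta\ge T^{-1/2}$. So these errors add at most $(\eta/4)^r$ to \eqref{key}. As $e>\eta/4$ there, they add at most $\eta^2/(4r)$ to \eqref{contract}, and the invariant survives. The errors in $Kw_t$ and $Kz_t$ add less than $0.07\ell$ to \eqref{final}, where only the bound $3\ell$ was used. Thus $O(\log^2(mn))$ bits per number suffice for these products.

\section{Lower bound}\label{s:lower}

We now show that the exponent $2/3$ cannot be lowered for nonnegative real matrices, even if the utilities are known. The proof uses the observation of \cite{bhsw} that adaptive products leave a fresh Gaussian block inside a Gaussian matrix.

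\begin{theorem}\label{t:lower}
Let $p,q\in[1,2]$. For every sufficiently large $\bar\kappa$ there are dimensions $m=n\le\bar\kappa$, strongly concave quadratic utilities, data $b,x_0,R_p,R_q,\mu,\varepsilon$ and a bound on $\|C\|_{p,q}$, with $\kappa,\kappa_\mu\le\bar\kappa$, for which the following holds. Suppose a randomized method returns an $\varepsilon$-solution with probability at least $2/3$ for every nonnegative $C$ consistent with these data. Then in the worst case it makes $\Omega(\bar\kappa^{2/3}/\log^{1/3}\bar\kappa)$ products with $C$ and $C^\top$.
\end{theorem}
\begin{proof}
In this proof $d$ is a large integer and $e_1$ is the first coordinate vector. Let $\mathbb P_0$ be the law of a $d\times d$ matrix $G$ with independent standard Gaussian entries. Let $\mathbb P_s$ have density proportional to $|\det G|^s$ with respect to $\mathbb P_0$. We use $s=2$ and $s=s_1:=10^6+2$.

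\emph{Few products do not distinguish these laws.} Consider a deterministic adaptive sequence of products with $G$ and $G^\top$ under $\mathbb P_0$. We reveal extra information so that, after $t$ products, $G=N_t+P_tG_tQ_t^\top$. Here $N_t,P_t,Q_t$ are known, and $G_t$ is a standard Gaussian matrix of order $d-t$ independent of everything revealed. Start with $G_0=G$.

A product with $G$ reduces to a product $G_tv$ with a known unit vector $v$. Reveal $G_tv=\varrho_tu$, where $\varrho_t=\|G_tv\|_2$, and also $G_t^\top u$. In orthonormal bases beginning with $u$ and $v$,
\[
G_t=\begin{pmatrix}\varrho_t&*\\0&G_{t+1}\end{pmatrix}.
\]
The restriction of $G_t$ to $v^\perp$ is independent of $G_tv$, so $G_{t+1}$ is again standard Gaussian and independent of everything revealed. Products with $G^\top$ are treated symmetrically.

Thus $|\det G|=\varrho_0\cdots\varrho_{t-1}|\det G_t|$, with independent $\varrho_j^2\sim\chi^2_{d-j}$. On the revealed information, the density of $\mathbb P_s$ with respect to $\mathbb P_0$ is $\Lambda_t=\prod_{j<t}\varrho_j^s/\mathbb E_0\varrho_j^s$. For even $s$ we have $\mathbb E\chi_k^s=k(k+2)\cdots(k+s-2)$, whence
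\begin{equation}\label{chi}
\mathbb E_0\Lambda_t^2\le\prod_{k=d-t+1}^d\Big(1+\frac sk\Big)^{s/2}\le\exp\Big(\frac{s^2}2\sum_{k=d-t+1}^d\frac1k\Big).
\end{equation}
So $\mathbb E_0|\Lambda_t-1|\le0.01$ for both values of $s$ if $t\le c_1d$, where $c_1>0$ is an absolute constant. Averaging over the random seed, any test with at most $c_1d$ products accepts under $\mathbb P_2$ and $\mathbb P_{s_1}$ with probabilities that differ by at most $0.02$.

\emph{The vector $a=G^{-1}e_1$ distinguishes them.} The distance from the first row of $G$ to the span of the other rows is $1/\|a\|_2$. Under $\mathbb P_0$ it has the law $\chi_1$ and is independent of those rows, and $|\det G|$ is this distance times their volume. So $\|a\|_2^{-2}\sim\chi^2_{s+1}$ under $\mathbb P_s$, and $\mathbb E_s\|a\|_2^2=1/(s-1)$. The same holds for every column of $G^{-1}$. By Markov's inequality,
\begin{equation}\label{sep}
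\mathbb P_2(\|a\|_2\ge0.05)\ge0.99,\qquad\mathbb P_{s_1}(\|a\|_2\le0.01)\ge0.99 .
\end{equation}
Under both laws, each of the events
\begin{equation}\label{good}
\|a\|_2\le10,\qquad\|G^{-1}\|_{S_2}\le10\sqrt d,\qquad\max_{i,j}|G_{ij}|\le\beta
\end{equation}
has probability at least $0.99$, for a suitable $1\le\beta=O(\sqrt{\log d})$. For the first two this is again Markov's inequality. For the third, \eqref{chi} with $t=d$ and the Cauchy--Schwarz inequality bound the failure probability by $\big((3d)^{s^2/2}\cdot2d^2\exp(-\beta^2/2)\big)^{1/2}$.

\emph{The network.} Let $m=n=2d$, $B=\beta\mathbf 1\mathbf 1^\top$, $x_0=10\cdot\mathbf 1$, and
\[
C=\begin{pmatrix}B+G&B-G\\B-G&B+G\end{pmatrix},\quad
b=20\beta d\,\mathbf 1+\begin{pmatrix}e_1\\-e_1\end{pmatrix},\quad
u_i(x)=50\beta d\,x-\frac{(x-10)^2}2 .
\]
A product with $C$ or $C^\top$ needs one product with $G$ or $G^\top$. Assume \eqref{good}. Then $0\le C_{ji}\le2\beta$, and $x_*=x_0+\frac12(a,-a)>0$ satisfies $Cx_*=b$. Put $y=-\frac12G^{-\top}a$, so that $\|y\|_2\le50\sqrt d$ and $\|y\|_1\le50d$. The vector
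\[
\lambda_*=\big(y_+,(-y)_+\big)+\frac{50d-\|y\|_1}{2d}\,\mathbf 1\ge0
\]
satisfies $C^\top\lambda_*=50\beta d\,\mathbf 1-\frac12(a,-a)=\nabla U(x_*)$. So $(x_*,\lambda_*)$ is optimal, and $\|\lambda_*\|_2\le100\sqrt d$. The following data are therefore valid and do not depend on $G$:
\[
R_p=10\,n^{1/p-1/2},\quad R_q=100\,n^{1/q},\quad\mu=n^{1-2/p},\quad\|C\|_{p,q}\le2\beta\,n^{2-1/p-1/q}.
\]
With $\varepsilon=10^{-5}$, both $\kappa$ and $\kappa_\mu$ are $O(d^{3/2}\sqrt{\log d})$.

Let $\hat x=(\hat x',\hat x'')$ be an $\varepsilon$-solution. Since $U$ is $1$-strongly concave in the Euclidean norm, the argument for \eqref{growth} gives $\|\hat x-x_*\|_2^2\le5\varepsilon/2$. Hence $\|\hat x'-\hat x''-a\|_2\le\sqrt{5\varepsilon}<0.01$. Consider the test that accepts when $\|\hat x'-\hat x''\|_2>0.03$. By \eqref{sep} and \eqref{good}, it accepts with probability at least $0.96\cdot\frac23=0.64$ under $\mathbb P_2$ and at most $0.36$ under $\mathbb P_{s_1}$. So the method needs more than $c_1d$ products. It remains to take the largest $d$ for which $\kappa,\kappa_\mu\le\bar\kappa$. \qed
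\end{proof}

\section*{Conclusion}

A nonnegative routing matrix can be learned from the same exchanges that are used to optimize the rates, quickly enough to reduce their total number. This lowers the exponent in both iteration bounds of the fast gradient method for every $p,q\in[1,2]$. For $p,q\in\{1,2\}$, the randomized complexity on nonnegative matrices is $\kappa^{2/3}$ for concave utilities and $\kappa_\mu^{2/3}$ for strongly concave ones, up to logarithmic factors. For the other pairs, the optimal exponent lies between $2/3$ and $\vartheta$, and we do not know whether the jump of $\vartheta(r)$ at $r=2$ is necessary. We also leave open a deterministic version of the Euclidean bound, and a matching lower bound for $0/1$ matrices with short messages.

\end{document}
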